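\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Real Interference Alignment with Few Streams and Many Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real interference alignment attains $\frac K2$ Degrees-of-Freedom (DOF) on almost every real, time-invariant $K$-user Gaussian Interference Channel (GIC), but the known construction needs a number of data streams that is exponential in $K^2$. We study what a fixed number of streams can achieve. Each stream is a uniform single layer (PAM) symbol, and receivers treat interference as noise. Directions, constellation sizes and powers may depend in any way on the channel and on the SNR. All results hold for almost all channel gains.

With $d$ streams per user, the total DOF is proved to be at most $3d$, however large $K$ is. With one stream per user and every active user at full power, it is less than $\frac32$. Under the same restrictions, a construction with unequal constellations approaches $\frac43$ as $K$ grows. If, in addition, all $K\ge3$ users transmit simultaneously at a common rate, the total DOF is exactly $1+\frac{K-2}{(K-1)^2}$.
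\end{abstract}

\begin{IEEEkeywords}
Interference channels, interference alignment, Diophantine approximation, geometry of numbers.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nterference} alignment lets many users share a medium by making their signals overlap wherever they are unwanted. It was introduced for the $X$ channel in \cite{MMK}. Cadambe and Jafar \cite{CJ} used it to attain $\frac K2$ DOF on the $K$-user GIC with varying gains.

Constant single antenna channels were treated through number theory in \cite{EO} and \cite{MOK}. In the scheme of Motahari, Oveis Gharan and Khandani \cite{MOK}, a transmitter sends integer data streams along real directions. Their Theorem 4 concerns one stream per user and gives $\frac K{m+1}$ DOF, where $m$ bounds the rational dimension of the cross gains at each receiver. A generic channel has $m=K-1$, so this equals the one DOF of time sharing. Single lattice codes with fixed scalings give the same value in \cite{OEN}. With four streams in all, \cite{MOK} obtains $\frac43$ for three users. The full $\frac K2$ was reached in \cite{MOMK}, where the directions are monomials in all cross gains and are exponentially many in $K^2$.

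It is natural to ask whether better directions would remove the need for many streams. Two signals only have to coincide to within the noise. The directions may therefore change with the SNR and exploit rational approximations of the gains, even though the gains satisfy no exact relation.

For vector space alignment, the resources needed have been bounded in \cite{CJW,BT,LO}. Those arguments concern exact linear dependence and do not cover approximate alignment. The closest converse known to us is due to Niesen and Whiting \cite{NW}. They showed that the lattice implementation of compute-and-forward has at most $2/(1+1/K)$ DOF almost surely. In their problem the receivers decode equations, and the lattice scheme does not adapt the transmitters to the channel. We know of no published bound, independent of $K$, for real alignment with freely chosen directions. This paper gives such bounds, together with constructions showing that a single stream does better than time sharing.

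Section II summarizes the results. Section III describes the coding scheme. Section IV treats arbitrary powers, and Section V treats single streams at full power. Section VI concludes the paper.

\textbf{Notation}: $|W|$ is the Lebesgue measure of $W$, $x_+=\max(x,0)$, and $\langle x\rangle$ is the distance from $x$ to the nearest integer. ``Almost surely'' means for Lebesgue almost every channel matrix $\mathbf H=(h_{ij})$. We may therefore assume $1/C\le|h_{ij}|\le C$ for a constant $C$. The symbols $\lesssim$ and $\asymp$ hide factors that do not depend on the power $P$, and $\lessapprox$ also hides powers of $\log P$. We put $B=\sqrt P$. A \emph{dyadic} number is an integer power of two.

\section{Main Contributions}
The statements below hold almost surely and concern the scheme of Section III, in which interference is treated as noise.

\subsection{A Ceiling for All Network Sizes}
With $d$ streams per user, the total DOF is at most $3d$ for every $K$ (Theorem \ref{t:general}). Nothing is assumed about directions, sizes or power levels. Thus any fixed fraction of $\frac K2$ requires a number of streams per user that grows at least linearly with $K$.

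The reason is a shortage of parameters. A direction has only $\log B$ significant digits, and each receiver at which the stream is aligned uses some of them. The proof is a first moment argument, in the spirit of exceptional set estimates for projections \cite{Kaufman} and of aligned image sets \cite{DJ}.

\subsection{One Stream: Between Four Thirds and Three Halves}
With one stream per user at full power, the total DOF is at most $\frac32-\frac1{2K}$ (Theorem \ref{t:full}). For $K\ge5$ it is at least $\frac{4(K-3)}{3(K-2)}$ (Theorem \ref{t:cloud}). The construction has three users with large constellations and many users with small ones. In the limit it recovers the value $\frac43$ of \cite{MOK} without giving any user a second stream.

\subsection{Equal Rates: An Exact Answer}
Theorem 4 of \cite{MOK} has all users active, at full power, with one stream and a common rate. In this setting the best total DOF for $K\ge3$ is exactly
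\[
1+\frac{K-2}{(K-1)^2}
\]
(Theorem \ref{t:equal}). The first values are $\frac54$, $\frac{11}9$ and $\frac{19}{16}$. So the generic value $1$ can be improved for every $K\ge3$, but only by a term of order $\frac1K$.

\section{Coding Scheme}
The channel is $y_i=\sum_{j=1}^Kh_{ij}x_j+z_i$, where $z_i$ is standard Gaussian noise.

\subsection{Encoding}
User $j$ sends $x_j=\sum_{l=1}^dt_{jl}u_{jl}$, subject to $|x_j|\le B$. The symbols $u_{jl}$ are independent, and $u_{jl}$ is uniform on the integers in $[-N_{jl},N_{jl}]$. The real directions $t_{jl}$ and the integers $N_{jl}\ge0$ may depend on $\mathbf H$ and $P$. For such signals, peak and average power differ by a constant factor.

The rate of User $i$ is $R_i=I(x_i;y_i)$. It is achieved by a random codebook when interference is treated as noise, and it is at least the hard decoding rate used in \cite{MOK}.

When $d=1$ we drop the index $l$. We then write $V_j$ for the constellation of User $j$ and $a_j=|t_j|N_j$ for its amplitude.

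\begin{definition}
$D_K(d)$ is the supremum of $\limsup\sum_iR_i/\log B$ over sequences of schemes with $B\to\infty$. $D_K^{\rm full}$ is the same supremum for $d=1$ when every user is either silent or has \emph{full power}, meaning $a_j=B^{1-o(1)}$. $D_K^{\rm eq}$ is defined as $D_K^{\rm full}$, with $K\min_iR_i$ in place of $\sum_iR_i$.
\end{definition}

Time sharing between schemes is not included in $D_K^{\rm eq}$. It cannot increase the other two quantities.

\subsection{Received Signal and Interference Alignment}
A \emph{progression} is a set
\[
W=\Big\{\sum_{j=1}^k\theta_jv_j+\zeta:\ v\in\mathbb Z^k,\ |v_j|\le N_j,\ |\zeta|\le\omega\Big\},\qquad \omega>0 .
\]
The following facts are standard; compare \cite[Ch. 2--3]{TV}.

\begin{lemma}\label{l:prog}
Let $W$ be as above, let $W'$ be a progression, and let $V=\{\theta v:v\in\mathbb Z,\ |v|\le N\}$. With constants depending only on the numbers of terms, $|W+W|\lesssim|W|$ and
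\begin{align}
|W+W'|\cdot|W\cap W'|&\asymp|W|\,|W'|,\label{e:mod}\\
|W+V|\cdot\#\{|v|\le N:\theta v\in W\}&\asymp(2N+1)|W|,\label{e:add}\\
|W|\cdot\#\Big\{v:|v_j|\le N_j,\ \Big|\sum_j\theta_jv_j\Big|\le\omega\Big\}&\asymp\omega\prod_j(2N_j+1).\label{e:ker}
\end{align}
For independent uniform symbols $u_j$ and standard Gaussian $z$, the differential entropy of $\sum_j\theta_ju_j+\omega z$ is $\log|W|+O(1)$.
\end{lemma}
\begin{IEEEproof}
Form $W_\circ$ by replacing $N_j$ with $\lfloor N_j/2\rfloor$ and $\omega$ with $\omega/2$. Then $W_\circ-W_\circ\subset W$, and $O(1)$ translates of $W_\circ$ cover $W+W$. The convolution of the indicators of $W_\circ$ and $W'_\circ$ is at most $|W\cap W'|$ everywhere. That of $W+W$ and $W'+W'$ is at least $|W\cap W'|$ on $W+W'$. Integration gives (\ref{e:mod}). Replacing one indicator by the image of counting measure on an integer box gives (\ref{e:add}) and (\ref{e:ker}).

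The same comparison shows that, for $U$ uniform on $[-1,1]$, the variable $\sum\theta_ju_j+\omega U$ has density $O(1/|W|)$. It is supported on $W$, so its entropy is $\log|W|+O(1)$. Finally, $0\le h(X+U+z)-h(X+U)\le h(U+z)-h(U)$ for any independent $X$, and likewise with $U$ and $z$ exchanged.
\end{IEEEproof}

For $d=1$, the interference and noise at Receiver $i$ are represented by $I_i=\sum_{j\ne i}h_{ij}V_j+[-1,1]$. By Lemma \ref{l:prog},
\begin{align}
R_i&=\log|I_i+h_{ii}V_i|-\log|I_i|+O(1)\nonumber\\
&=\log(2N_i+1)-\log\#\{|v|\le N_i:h_{ii}t_iv\in I_i\}+O(1).\label{e:rate}
\end{align}

\subsection{Decoding}
Our constructions need only hard decoding.

\begin{lemma}\label{l:sep}
Fix $\delta>0$. Suppose that for each large dyadic $B$ a single stream scheme is chosen from the cross gains alone, with $|I_i|\lesssim B^{-\delta}|t_i|$ for all $i$. Then, for almost all direct gains, $R_i=\log(2N_i+1)+O(1)$ for all $i$, and the symbol error probability of nearest point decoding tends to zero.
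\end{lemma}
\begin{IEEEproof}
The set $J=I_i-I_i+[-B^{\delta/2},B^{\delta/2}]$ has measure $\lesssim B^{\delta/2}|I_i|$. The gains with $h_{ii}t_iv\in J$ for some $1\le v\le2N_i$ therefore have measure $\lesssim B^{-\delta/2}\log B$. By the Borel--Cantelli lemma, almost every $h_{ii}$ avoids these sets for large $B$. Received points carrying different values of $u_i$ are then at least $B^{\delta/2}$ apart.
\end{IEEEproof}

\subsection{Conventions for the Upper Bounds}\label{s:conv}
By Lemma \ref{l:prog}, the rates change by $O(1)$ if we take $B$ and $N_j\ge1$ dyadic and round each $a_j$ to a positive integer. The \emph{exponent} of a quantity is the limit of its logarithm to the base $B$. We pass to subsequences so that the exponents used exist, and we write $\dim W$ for the exponent of $|W|$.

Let $r_j=\lim R_j/\log B$, and let $\ell_j\le1$ be the exponent of $a_j$. Then $r_j\le\ell_j$ and $\dim I_j\le1-r_j$. Given $0\le n_j\le r_j$, choose a dyadic $M_j\le N_j$ with exponent $n_j$, and put
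\[
V_j'=\{a_jv/M_j:\ v\in\mathbb Z,\ |v|\le M_j\}\subset V_j .
\]
Any interference formed from these \emph{reduced constellations} is contained in $I_i$. Since $\dim I_i\ge n_j$ for $j\neq i$, we have
\begin{equation}\label{e:pair}
n_i+n_j\le1\qquad(i\ne j).
\end{equation}

\section{Arbitrary Powers: At Most $3d$ DOF Almost Surely}

\begin{theorem}\label{t:general}
For all $K$ and $d$, $D_K(d)\le3d$ almost surely.
\end{theorem}

By the chain rule, some stream of User $i$ contributes at least $R_i/d$. Select one such stream for each user, and reveal all other streams to all receivers. By independence, this does not reduce the selected contributions. Hence $D_K(d)\le dD_K(1)$, and it suffices to treat $d=1$.

\subsection{An Extremal Scheme}
Fix $\mathbf H$, put $A=D_K(1)$, and assume $A>2$. Take a sequence of schemes with $\sum_jr_j=A$. Put $n_j=r_j$ and order the users so that $n_1\ge n_2\ge\cdots$.

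The reduced constellation of User $j$ occupies the levels between $\tau_j=\ell_j-n_j$ and $\ell_j$. For $0\le\nu\le1$ define
\begin{gather*}
W^\nu=W+[-B^\nu,B^\nu],\qquad r_i(\nu)=\dim(I_i^\nu+h_{ii}V_i)-\dim I_i^\nu,\\
n_j(\nu)=(\ell_j-\max(\tau_j,\nu))_+,\qquad \Phi(\nu)=\sum_jn_j(\nu).
\end{gather*}
Thus $r_i(\nu)$ is the normalized rate when the noise is raised to level $\nu$. It is Lipschitz and nonincreasing, with $r_i(0)=n_i$ and $r_i(1)=0$. For $\mu\ge\nu$, the definition gives
\begin{equation}\label{e:hole}
r_i(\nu)-r_i(\mu)\le\dim I_i^\mu-\dim I_i^\nu .
\end{equation}

\begin{lemma}\label{l:ext}
For every $\nu$, we have $\sum_ir_i(\nu)\le A(1-\nu)$ and $\Phi(\nu)\ge A(1-\nu)$.
\end{lemma}
\begin{IEEEproof}
Raising the noise to $B^\nu$ gives a scheme for the same channel with $B^{1-\nu}$ in place of $B$. The first claim follows from the definition of $A$.

For the second claim, delete from each $V_j$ the points outside $[-B^\nu,B^\nu]$. The count in (\ref{e:rate}) does not increase, so User $j$ loses at most $(\ell_j-\nu)_+$ in normalized rate. It therefore retains at least $n_j-n_j(\nu)$. The new scheme has $B^\nu$ in place of $B$, so $A-\Phi(\nu)\le A\nu$.
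\end{IEEEproof}

\subsection{The Cost of an Overlap}
For $i\ne j$, put $W_{ij}=\sum_{k<j,\,k\ne i}h_{ik}V_k'$. The \emph{overlap} of User $j$ with the earlier users at Receiver $i$ is
\[
e_{ij}(\nu)=n_j(\nu)-\dim(W_{ij}^\nu+h_{ij}V_j')+\dim W_{ij}^\nu\ \in[0,n_j(\nu)].
\]
Define the interval
\[
T_{ij}(\nu)=\big[\max(\tau_j,\nu),\ \max(\tau_j,\nu)+e_{ij}(\nu)\big)\subset[\tau_j,\ell_j],
\]
and the \emph{cost}
\[
c_{ij}=\sup\{r_i(\nu)-r_i(z):\ 0\le\nu\le1,\ z\in T_{ij}(\nu)\}.
\]
We put $c_{ij}=0$ if all the intervals are empty.

\begin{lemma}\label{l:budget}
Almost surely, every sequence of schemes satisfies $\sum_{j\le m}\sum_{i\ne j}c_{ij}\le\sum_{j\le m}\ell_j$ for all $m$.
\end{lemma}
\begin{IEEEproof}
First fix $B$, an ordering of the users, and arbitrary pairs $(a_j,M_j)$ for $j\le m$. Let the gains be independent and uniform on their range. For dyadic $1\le\omega\le B$ and $1\le Q\le M_j$, put
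\[
W=W_{ij}+[-\omega,\omega],\qquad t=a_j/M_j,\qquad \Lambda=[-CtQ,CtQ],
\]
and let $F$ count the integers $v$ with $Q/2<|v|\le Q$ and $h_{ij}tv\in W$. Averaging over $h_{ij}$ alone gives $\mathbb E F\lesssim|W\cap\Lambda|/t$. Define
\[
L_{ij}=1+\sum_{\omega,Q}\frac{tF}{|W\cap\Lambda|}.
\]
This variable depends only on the gains $h_{ik}$ with $k\le j$. Its average over $h_{ij}$ is $\lessapprox1$. Hence $L=\prod_{j\le m}\prod_{i\ne j}L_{ij}$ has mean $\lessapprox1$.

It follows that the sum of $L/\prod_{j\le m}a_j$ over all orderings and all pairs $(a_j,M_j)$ also has mean $\lessapprox1$. By Markov's inequality and the Borel--Cantelli lemma, almost surely
\[
L\le B^{o(1)}\prod_{j\le m}a_j
\]
for all these choices simultaneously. It remains to show that $L_{ij}\ge B^{c_{ij}-o(1)}$ along our sequence.

Take $\nu$ with $e_{ij}(\nu)>0$, and take $\omega\asymp B^\nu$. Let $F_*$ count all $|v|\le M_j$ with $h_{ij}tv\in W$. By (\ref{e:add}), its exponent is $\max(\tau_j,\nu)-\tau_j+e_{ij}(\nu)>0$. Choose $Q$ with $F\gtrsim F_*/\log B$. Since $Q\gtrsim F$, the exponent $\mu$ of $tQ$ is at least $\max(\tau_j,\nu)+e_{ij}(\nu)$.

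Let $W'=W+\{h_{ij}tv:|v|\le Q\}$. By (\ref{e:add}), $|W'|\gtrsim Q|W|/F_*$. Also $|W'+\Lambda|\asymp|W+\Lambda|$. Applying (\ref{e:mod}) twice gives
\[
|W'\cap\Lambda|\gtrsim\frac Q{F_*}\,|W\cap\Lambda| .
\]
Up to a constant factor in the noise radius, $W'\subset I_i^\nu$. Thus (\ref{e:mod}) also gives $|W'\cap\Lambda|\le B^{o(1)}\,tQ\,|I_i^\nu|/|I_i^\mu|$. Together these estimates yield
\[
\frac{tF}{|W\cap\Lambda|}\ge B^{-o(1)}\frac{|I_i^\mu|}{|I_i^\nu|}.
\]
By (\ref{e:hole}), the exponent on the right is at least $r_i(\nu)-r_i(\mu)$. This is at least $r_i(\nu)-r_i(z)$ for every $z\in T_{ij}(\nu)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{t:general}}
Let $\lambda_i=-dr_i$, a measure on $[0,1]$ of mass $n_i$, and let $\lambda=\sum_i\lambda_i$.

Fix $z$. Every $\nu$ with $z\in T_{ij}(\nu)$ satisfies $\nu\le z$ and $r_i(\nu)-r_i(z)\le c_{ij}$. These $\nu$ therefore form a set of $\lambda_i$-measure at most $c_{ij}$. Integrating over $z\in[\tau_j,\ell_j]$ gives $\int e_{ij}\,d\lambda_i\le n_jc_{ij}$. Since the $n_j$ are nonincreasing, Lemma \ref{l:budget} and summation by parts give
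\begin{equation}\label{e:up}
\sum_i\int\sum_{j\ne i}e_{ij}\,d\lambda_i\le\sum_jn_j\ell_j=\int_0^1\Phi\,d\nu+\frac12\sum_jn_j^2 .
\end{equation}

The overlaps at Receiver $i$ telescope. Using $\dim I_i^\nu\le1-r_i(\nu)$, we get
\[
\sum_{j\ne i}e_{ij}(\nu)\ge\Phi(\nu)-(1-\nu)-\big(n_i-r_i(\nu)\big).
\]
The last bracket has $\lambda_i$-integral $n_i^2/2$. By Lemma \ref{l:ext}, $\Phi(\nu)-(1-\nu)\ge(1-1/A)\Phi(\nu)$ and $\lambda([0,\nu])\ge A\nu$. As $\Phi$ is nonincreasing, the latter gives $\int\Phi\,d\lambda\ge A\int_0^1\Phi\,d\nu$. Substitution in (\ref{e:up}) yields
\[
(A-2)\int_0^1\Phi\,d\nu\le\sum_jn_j^2 .
\]
Lemma \ref{l:ext} shows that $\int_0^1\Phi\,d\nu\ge A/2$.

Finally, $\sum_jn_j^2\le A/2$. This is clear if $n_1\le\frac12$. Otherwise (\ref{e:pair}) bounds the sum by $n_1^2+(1-n_1)(A-n_1)$, which is convex in $n_1$ and is at most $A/2$ at $n_1=\frac12$ and $n_1=1$. Hence $A-2\le1$, and the theorem is proved.

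\section{Single Streams at Full Power}

\subsection{Performance Analysis: Counting Integer Relations}
At full power, alignment can be described by the approximate integer relations among the received directions. We count these relations in the manner of Schmidt's count of rational subspaces \cite{Schmidt}.

We use two results from the geometry of numbers \cite[Ch. 3]{TV}, with constants depending on the dimension. Let a symmetric convex body and a lattice be given. By Minkowski's second theorem, the ratio of the volume to the covolume is comparable to the reciprocal of the product of the successive minima. If the lattice points in the body span the space, their number is at most a constant times that ratio.

\begin{lemma}\label{l:rel}
The following holds almost surely. Take a full power sequence, a set $\mathcal A$ of users, and numbers $0<n_j\le r_j$ for $j\in\mathcal A$, with $\sum_{\mathcal A}n_j=1+s>1$. For each $i\in\mathcal A$ there are $\nu_i\ge0$ and $\chi_{i1}\ge\cdots\ge\chi_{i\rho_i}>0$ such that, with
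\[
\psi_i(\chi)=1-\nu_i-\sum_{j\in\mathcal A\setminus\{i\}}(n_j-\chi)_++\sum_l(\chi_{il}-\chi)_+,
\]
the following statements hold.
\begin{enumerate}
\item $\sum_l\chi_{il}\ge s+\nu_i$.
\item For $0\le\chi<\chi_{i1}$,
\[
\#\{l:\chi_{il}>\chi\}<\#\{j\in\mathcal A\setminus\{i\}:n_j>\chi\}.
\]
Moreover, $\psi_i(\chi)\ge n_i+\chi$ for $0\le\chi\le\chi_{i1}$.
\item For $\chi\ge0$, if $\mathcal U=\{j\in\mathcal A:n_j>\chi\}$ is nonempty, then
\[
\sum_{i\in\mathcal A}\ \sum_{l:\,\chi_{il}>\chi}\psi_i(\chi_{il})\le\#\mathcal U-1 .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix $i$. For vectors indexed by $\mathcal A\setminus\{i\}$, put
\[
\|v\|=\max_j\frac{|v_j|}{M_j},\qquad \varphi(v)=\sum_j\frac{h_{ij}a_jv_j}{M_j}.
\]
Call an integer vector a \emph{relation} if $\|v\|\le1$ and $|\varphi(v)|\le1$. By (\ref{e:ker}) and $\dim I_i\le1-n_i$, the number of relations has exponent at least $(1+s-n_i)-(1-n_i)=s$.

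Let $E$ be the real span of the relations. Let $G_i$ be the larger of $1$ and $\max\{|\varphi(v)|:v\in E,\ \|v\|\le1\}$, and let $\nu_i\le1$ be its exponent. The integer lattice in $E$ has successive minima $\beta_1\le\beta_2\le\cdots\le1$ for the norm $\|\cdot\|$. Let $-\chi_{il}$ be their exponents, keeping only the nonzero ones. The condition $|\varphi|\le1$ retains a fraction $\lesssim1/G_i$ of the volume of the unit ball of $E$. So the number of relations is $\lesssim1/(G_i\prod_l\beta_l)$. This proves 1), and also $\psi_i(0)\ge n_i$.

Choose independent integer vectors $v^l$ attaining the minima. If $\chi_{il}>\chi$, then $v^l_j=0$ whenever $n_j\le\chi$, for large $B$. Thus the inequality in 2) holds weakly for every $\chi\ge0$, and integration gives $\sum_l\chi_{il}\le\sum_{j\ne i}n_j$. Suppose that equality held for some $\chi<\chi_{i1}$. Then $E$ would contain a coordinate vector, and full power would force $\nu_i=1$. This would give $\psi_i(0)\le0$, a contradiction. The inequality is therefore strict. The difference of its two sides is the slope of $\psi_i$, which completes the proof of 2).

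For 3), let $E_i$ be the span of the $\rho_i'$ vectors $v^l$ with $\chi_{il}>\chi$. It is supported on $\mathcal U\setminus\{i\}$. Fix the dyadic sizes of all $M_j$, $a_j$, $G_i$ and $\beta_l$. There are $\lessapprox1$ ways to do so. We estimate the expected number of configurations with these sizes.

\emph{Subspaces.} The number of tuples of integer vectors whose $l$th member has norm $\lesssim\beta_l$ has exponent $\sum_{l\le\rho_i'}\sum_{j\ne i}(n_j-\chi_{il})_+$. Adding to $v^l$ up to $\beta_l/\beta_{l'}$ copies of each earlier $v^{l'}$ produces another such tuple with the same span. Hence the number of possible $E_i$ has exponent at most
\[
\sum_{l\le\rho_i'}\Big(\sum_{j\ne i}(n_j-\chi_{il})_+-\sum_{l'}(\chi_{il'}-\chi_{il})_+\Big).
\]

\emph{Amplitudes.} Divide $(a_j)_{j\in\mathcal U}$ by its largest entry and round to multiples of $1/B$. There are $\lesssim B^{\#\mathcal U-1}$ possible results $(\alpha_j)$, and $\alpha_j=B^{-o(1)}$.

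\emph{Gains.} Fix these data. The bound $|\varphi(v)|\le G_i\|v\|$ on $E_i$ places the vector $(h_{ij}\alpha_j)_j$ within $B^{\nu_i-1+o(1)}$ of a fixed subspace of codimension $\rho_i'$. This has probability at most $B^{-\rho_i'(1-\nu_i)+o(1)}$. Different receivers involve independent gains.

The expected number of configurations therefore has exponent at most
\[
\#\mathcal U-1-\sum_i\sum_{l\le\rho_i'}\psi_i(\chi_{il}).
\]
For each $\epsilon>0$, the Borel--Cantelli lemma shows that, almost surely and for large $B$, no choice of sizes with expectation below $B^{-\epsilon}$ is realized. The displayed exponent is thus nonnegative.
\end{IEEEproof}

\subsection{Arbitrary Rates: $\text{DOF}<\frac32$ Almost Surely}

\begin{theorem}\label{t:full}
For every $K$, $D_K^{\rm full}\le\frac32-\frac1{2K}$ almost surely.
\end{theorem}
\begin{IEEEproof}
Apply Lemma \ref{l:rel} with $n_j=r_j$ to the users of positive rate, assuming that their total is $1+s>1$. Integrate 3) with respect to $d\sqrt\chi$ to get
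\[
\sum_i\sum_l\sqrt{\chi_{il}}\ \psi_i(\chi_{il})\le\sum_j\sqrt{n_j}-\max_j\sqrt{n_j}\le\Big(1-\frac1K\Big)\sum_j\sqrt{n_j}.
\]
By 2), each term on the left is at least $\sqrt{\chi_{il}}(n_i+\chi_{il})\ge2\chi_{il}\sqrt{n_i}$. By 1), the left side is then at least $2s\sum_i\sqrt{n_i}$. Hence $2s\le1-1/K$.
\end{IEEEproof}

\subsection{Unequal Constellations: Approaching $\text{DOF}=\frac43$}

\begin{theorem}\label{t:cloud}
For $K\ge5$, $D_K^{\rm full}\ge\frac{4(K-3)}{3(K-2)}$ almost surely.
\end{theorem}
\begin{IEEEproof}
Call Users 1, 2 and 3 \emph{large}, and the other $q=K-3$ users \emph{small}. Fix a small $\delta>0$, and define $n$ and $m$ by
\[
n=qm+(q-1)\delta,\qquad 3n+3m+7\delta=1 .
\]
The large users have constellation size $N\asymp B^n$, and the small users have $N'\asymp B^m$. Put $w=B^{-m-2\delta}$. As $\delta\to0$, the total $3n+qm$ tends to $\frac{4q}{3(q+1)}$, as required.

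\emph{Large users.} Let $T=cB/N$ for a small constant $c$. Take $t_3=T$, $t_2=Th_{13}/h_{12}$ and $t_1=Th_{23}/h_{21}$. Users 2 and 3 are then aligned at Receiver 1, and Users 1 and 3 at Receiver 2. Write $\theta_{ik}=h_{ik}t_k$ for $k\le3$. The ratios $\theta_{ik}/\theta_{i1}$ do not depend on $B$.

We use the convergent part of Khintchine's theorem in two forms. For almost every $\alpha$, $|v_1+v_2\alpha|\gtrsim\max(|v_1|,|v_2|)^{-5/4}$ for nonzero $v\in\mathbb Z^2$. For almost every $(\alpha,\alpha')$, $\max(\langle p\alpha\rangle,\langle p\alpha'\rangle)\gtrsim p^{-2/3}$ for $p\ge1$.

\emph{Small receivers.} For each small user $i$, Dirichlet's theorem gives $1\le p_i\lesssim(N/w)^2$ with $\langle p_i\theta_{ik}/\theta_{i1}\rangle\le w/N$ for $k=2,3$. Almost surely $p_i\gtrsim N^{3/2}$. The frequency $\xi_i=p_i/|\theta_{i1}|$ therefore satisfies
\[
N^{3/2}/T\lesssim\xi_i\lesssim B^{-m-3\delta}\le w,\qquad \langle\xi_i\theta_{ik}\rangle\le w/N\quad(k\le3).
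\]

\emph{Small transmitters.} For a small user $j$, consider the directions
\[
t(v)=(v_1\theta_{31}+v_2\theta_{32})/h_{3j},\qquad v\in\mathbb Z^2,\quad|v_1|,|v_2|\le Q,
\]
where $Q$ is a large constant times $N/N'$. By the choice of $n$, we have $(N'/w)^{q-1}\asymp(N/N')^2$. The pigeonhole principle gives $v\ne0$ with
\begin{equation}\label{e:small}
\langle\xi_ih_{ij}t(v)\rangle\le w/N'\qquad\text{for every small }i\ne j .
\end{equation}
Let $t_j=t(v)$. The power constraint holds if $c$ is small enough.

We next check that $t_j$ is not too small. Almost surely, every $v\ne0$ has $|t(v)|\gtrsim TQ^{-5/4}$, and so $\xi_i|t(v)|\gtrsim1$. The gains $h_{ij}$ in (\ref{e:small}) do not enter $\xi_i$ or $t(v)$. For fixed $v$, condition (\ref{e:small}) thus has probability $\lesssim(w/N')^{q-1}\asymp Q^{-2}$. Only $\lesssim Q^2B^{-\delta}$ vectors $v$ have $|t(v)|<B^{1-\delta}/N'$. By the Borel--Cantelli lemma, almost surely $|t_j|\ge B^{1-\delta}/N'$ for all large dyadic $B$.

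\emph{Interference.} At Receivers 1 and 2, $|I_i|\lesssim N(N')^q\lesssim N^2$. At Receiver 3, every interfering signal is an integer combination of $\theta_{31}$ and $\theta_{32}$ with coefficients $O(N)$, so $|I_3|\lesssim N^2$. Since $3n+\delta<1$, we have $N^2\lesssim B^{-\delta}T$.

At a small receiver, every $y\in I_i$ satisfies $|y|\lesssim B$ and $\langle\xi_iy\rangle\lesssim w$. As $\xi_iB\gtrsim1$, this gives $|I_i|\lesssim wB\lesssim B^{-\delta}|t_i|$.

No direct gain has been used, so Lemma \ref{l:sep} applies. All amplitudes are $\gtrsim B^{1-\delta}$. Letting $\delta$ tend to zero slowly with $B$ completes the proof.
\end{IEEEproof}

\subsection{Equal Rates: The Exact DOF}

\begin{theorem}\label{t:equal}
For every $K\ge3$, $D_K^{\rm eq}=1+\frac{K-2}{(K-1)^2}$ almost surely.
\end{theorem}

To attain this value, we choose directions that create one approximate relation at every receiver. The next lemma supplies them. Put $L=B^{1/(K(K-1))}$.

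\begin{lemma}\label{l:exist}
Fix $\epsilon>0$. Almost surely, for all large dyadic $B$, there are real numbers $\alpha_j\asymp1$ and integers $b_{ij}$, $i\ne j$, with $|b_{ij}|\asymp LB^\epsilon$, such that
\[
\Big|\sum_{j\ne i}b_{ij}h_{ij}\alpha_j\Big|\lesssim LB^{\epsilon-1}\qquad\text{for all }i .
\]
\end{lemma}
\begin{IEEEproof}
We first solve a version of the problem on a set of gains of measure $1/(\log B)^{O(1)}$. We then spread that set over almost all gains.

Choose disjoint sets $\mathcal P_{ij}$, $i\ne j$, each consisting of $\asymp L/\log L$ primes in $[L,2L]$. Let $\sigma_{ij}=-1$ if $j\equiv i+1\pmod K$, and $\sigma_{ij}=1$ otherwise. Fix a large constant $C_0$. Let $\mathcal G$ be the set of arrays $(g_{ij})_{i\ne j}$ with entries in $[1/C_0,C_0]$ for which some $p_{ij}\in\mathcal P_{ij}$ and $\alpha_j\in[1/C_0,C_0]$ satisfy
\begin{equation}\label{e:base}
\Big|\sum_{j\ne i}\sigma_{ij}p_{ij}g_{ij}\alpha_j\Big|\le L/B\qquad\text{for all }i .
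\end{equation}

\emph{Step 1: $1/|\mathcal G|\lessapprox1$.} Suppose first that $K=3$. Restrict the $g_{ij}$ to $[1,2]$ and solve two of the conditions exactly for $\alpha$. The third asks that $g_{12}g_{23}g_{31}/(g_{13}g_{21}g_{32})$ lie within a small multiple of $1/B$ of $p_{13}p_{21}p_{32}/(p_{12}p_{23}p_{31})$. There are $\asymp(L/\log L)^6$ such fractions, and they are $\gtrsim L^{-6}=1/B$ apart. A constant proportion lie well inside the range of the first ratio if the primes are taken in $[L,1.1L]$, which we may do. This proves the claim for $K=3$.

Now let $K\ge4$. Choose the $p_{ij}$ independently and uniformly. Let $Z(g)$ be $B^K$ times the expected volume of the set of $\alpha\in[1,2]^K$ satisfying (\ref{e:base}). For uniform $g$, each condition has probability $\gtrsim1/B$, so $\mathbb E Z\gtrsim1$. By the Cauchy--Schwarz inequality, it suffices to show that $\mathbb E Z^2\lessapprox1$.

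For two choices $(p,\alpha)$ and $(p',\alpha')$, put $u_j=\log(\alpha_j/\alpha_j')$, $\gamma_{ij}=\log(p'_{ij}/p_{ij})$, and
\[
\Delta_i=\max\Big\{\frac1B,\ \max_{j,k\ne i}\big|(u_j-\gamma_{ij})-(u_k-\gamma_{ik})\big|\Big\}.
\]
The two conditions at Receiver $i$ define slabs of width $\asymp1/B$. When $\Delta_i>1/B$, they meet at an angle $\asymp\Delta_i$. Hence
\begin{equation}\label{e:second}
\mathbb E Z^2\lesssim\mathbb E_{p,p'}\int\prod_i\Delta_i^{-1}\,du,
\end{equation}
where $u$ ranges over a bounded box.

Fix $u$ and $p$. The possible ratios $p'_{ij}/p'_{ik}$ are distinct and $\gtrsim L^{-2}$ apart. So $\Pr\{\Delta_i\le\beta\}\lessapprox\beta$ if $\beta\gtrsim L^{-2}$. For smaller $\beta$, the event determines the whole row $i$ of $p'$. Thus $\Pr\{\Delta_i\le\beta\}\lessapprox\beta+L^{-(K-1)}$ in all cases. Summing over dyadic ranges gives, uniformly in $u$,
\begin{equation}\label{e:row}
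\mathbb E\big[\Delta_i^{-1}\mathbf 1\{\Delta_i\ge\beta\}\big]\lessapprox1+L^{-(K-1)}/\beta .
\end{equation}

Split (\ref{e:second}) according to the two smallest $\Delta_i$ and their dyadic sizes. The argument is the same for each pair of indices. So let $\Delta_1\asymp\beta_1\le\beta\asymp\Delta_2$, with $\Delta_i\gtrsim\beta$ for $i\ge3$. Given rows 1 and 2 of $p$ and $p'$, the admissible $u$ have volume $\lesssim\beta_1^{K-2}\beta$. There are none unless
\begin{equation}\label{e:compat}
|\gamma_{1j}-\gamma_{1k}-\gamma_{2j}+\gamma_{2k}|\lesssim\beta\qquad(j,k\ge3).
\end{equation}
By (\ref{e:row}) and the independence of the rows, the contribution of this range, given rows 1 and 2, is
\begin{equation}\label{e:contrib}
\lessapprox\beta^{K-3}+L^{-(K-1)(K-2)}/\beta .
\end{equation}

For $j\ne k$, the left side of (\ref{e:compat}) is $|\log(X/X')|$, where $X$ and $X'$ are products of four primes, one from each of four of our sets. Thus (\ref{e:compat}) has probability $\lessapprox\beta+L^{-4}$. If $\beta\ge cL^{-4}$, where $c$ is a small constant, the expected contribution is $\lessapprox1$.

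If $\beta<cL^{-4}$, then (\ref{e:compat}) forces $X=X'$. Unique factorization gives $\gamma_{1j}=\gamma_{2j}=0$ for all $j\ge3$. Two cases remain.
\begin{itemize}
\item Suppose $\gamma_{12}=\gamma_{21}=0$. Then rows 1 and 2 of $p$ and $p'$ agree, which has probability $\lessapprox L^{-2(K-1)}$. The expectation of (\ref{e:contrib}) on this event is $\lessapprox1+L^{-K(K-1)}/\beta\lesssim1$, since $\beta\gtrsim1/B$.
\item Suppose $\gamma_{12}\ne0$; the case $\gamma_{21}\ne0$ is the same. For $i\ge3$, choose $k\in\{3,4\}\setminus\{i\}$. Then $\Delta_i\ge|\gamma_{12}-\gamma_{i2}+\gamma_{ik}|-O(\beta)\gtrsim L^{-3}$, because the first term compares two different products of three primes. As $K\ge4$, (\ref{e:row}) bounds the factor of each such row by $\lessapprox1$. The contribution is $\lessapprox\beta^{K-3}\lesssim1$.
\end{itemize}
There are $\lessapprox1$ dyadic ranges, so Step 1 is complete.

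\emph{Step 2: spreading.} We multiply each $p_{ij}$ by a short integer factor. Using the Fourier decay of a short factor is a familiar device in multiplicative number theory; see, e.g., \cite{MR}.

Work in the coordinates $\log g_{ij}$. Let $f$ be the uniform density on $\mathcal G$, convolved with the uniform density on a centered cube of side $1/B$. Points where $f>0$ satisfy (\ref{e:base}) up to a constant factor. By Step 1, $\|f\|_2^2\lessapprox1$. The smoothing gives
\[
\int_{\|\xi\|_\infty>B^2}|\hat f(\xi)|^2\,d\xi\lessapprox B^{-2}.
\]

Put $Y=B^\epsilon$ and fix a large constant $C_1$. Let $\pi$ be the law of the array $-\log(c_{ij}/Y)$, where the $c_{ij}$ are independent uniform integers in $[Y/C_1,C_1Y]$. Let $\pi_0$ be the law obtained from uniform real $c_{ij}$. If $C_1$ is large enough, $f*\pi_0\gtrsim1$ on the whole range of the array $\log|h_{ij}|$.

Van der Corput's derivative tests \cite[Ch. V]{Titch} give $\eta>0$, depending on $\epsilon$, such that
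\[
\Big|\sum_{Y/C_1\le c\le C_1Y}e^{\mathrm i\xi\log c}\Big|\lesssim Y^{1-\eta}\qquad(Y^{1/2}\le|\xi|\le B^2).
\]
In this range the corresponding integral is $O(Y/|\xi|)$. For $|\xi|\le Y^{1/2}$, the sum and the integral differ by $O(1+|\xi|)$. Hence $|\hat\pi-\hat\pi_0|\lesssim B^{-\eta'}$ on $\|\xi\|_\infty\le B^2$, for some $0<\eta'<1$. Plancherel's theorem gives $\|f*\pi-f*\pi_0\|_2^2\lessapprox B^{-2\eta'}$.

The gains at which $f*\pi$ vanishes thus have measure $\lessapprox B^{-2\eta'}$. By the Borel--Cantelli lemma, almost every $\mathbf H$ avoids them for all large dyadic $B$. For such $\mathbf H$, some array $g_{ij}=|h_{ij}|c_{ij}/Y$ satisfies (\ref{e:base}) up to a constant factor. Take $b_{ij}=\sigma_{ij}\,\mathrm{sgn}(h_{ij})\,p_{ij}c_{ij}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:equal}]
For achievability, fix a small $\epsilon>0$. Give every user the size $N$, where $N^{K-1}\asymp B^{1-2\epsilon}/L$. Then $N\ge LB^\epsilon$ for large $B$. Take $t_j=c\alpha_jB/N$, with $\alpha_j$ from Lemma \ref{l:exist} and $c$ a small constant. These choices use only the cross gains, and all amplitudes are $\asymp B$.

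At Receiver $i$, the first $\asymp N/(LB^\epsilon)$ multiples of $(b_{ij})_j$ are all counted in (\ref{e:ker}) with $\omega=1$. Therefore
\[
|I_i|\lesssim N^{K-2}LB^\epsilon\asymp B^{-\epsilon}|t_i| .
\]
By Lemma \ref{l:sep}, every user has rate $\log N+O(1)$. Letting $\epsilon\to0$ gives the total
\[
\frac K{K-1}\Big(1-\frac1{K(K-1)}\Big)=1+\frac{K-2}{(K-1)^2}.
\]

For the converse, put $n=\min_jr_j$ and suppose that $Kn=1+s>1$. Apply Lemma \ref{l:rel} to all users, with $n_j=n$. Write $k=K-1$. By 1) and 2), $1\le\rho_i\le k-1$ and $\chi_{il}\le n$. Drop the last sum in the definition of $\psi_i$, and use $1-kn=n-s$ together with 1). This gives
\[
\sum_l\psi_i(\chi_{il})\ge\rho_i(n-s-\nu_i)+k(s+\nu_i)\ge\rho_in+(k-\rho_i)s .
\]
By 3) with $\chi=0$, these quantities sum over $i$ to at most $K-1$.

If $s>n$, each is at least $kn$. This forces $Kn\le1$, a contradiction. So $s\le n$, and each is at least $n+(K-2)s$. It follows that
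\[
1+s+K(K-2)s\le K-1,
\]
which is $s\le(K-2)/(K-1)^2$.
\end{IEEEproof}

\section{Conclusion}
We studied real interference alignment with uniform single layer streams, freely chosen directions, and interference treated as noise. On almost every channel, $d$ streams per user give at most $3d$ DOF, whatever the number of users. With one stream at full power, approximate alignment improves on time sharing. The improvement is exactly $\frac{K-2}{(K-1)^2}$ when all $K\ge3$ users transmit at a common rate. When the rates are unrestricted, the supremum of the total DOF over $K$ lies between $\frac43$ and $\frac32$.

We have not determined this supremum. Nor have we closed the gap between the linear number of streams that Theorem \ref{t:general} requires for a fixed fraction of $\frac K2$ and the exponential number used in \cite{MOMK}.

\begin{thebibliography}{99}
\bibitem{MMK} M. A. Maddah-Ali, A. S. Motahari, and A. K. Khandani, ``Communication over MIMO X channels: Interference alignment, decomposition, and performance analysis,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.
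\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 8, 2008.
\bibitem{EO} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
\bibitem{MOK} A. S. Motahari, S. Oveis Gharan, and A. K. Khandani, ``Real interference alignment with real numbers,'' arXiv:0908.1208.
\bibitem{OEN} O. Ordentlich, U. Erez, and B. Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' arXiv:1206.0197.
\bibitem{MOMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' arXiv:0908.2282.
\bibitem{CJW} V. R. Cadambe, S. A. Jafar, and C. Wang, ``Interference alignment with asymmetric complex signaling: Settling the H{\o}st-Madsen--Nosratinia conjecture,'' arXiv:0904.0274.
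\bibitem{BT} G. Bresler and D. Tse, ``3 user interference channel: Degrees of freedom as a function of channel diversity,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{LO} C. T. Li and A. \"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 4, 2016.
\bibitem{NW} U. Niesen and P. Whiting, ``The degrees of freedom of compute-and-forward,'' arXiv:1101.2182.
\bibitem{Kaufman} R. Kaufman, ``On Hausdorff dimension of projections,'' \emph{Mathematika}, vol. 15, 1968.
\bibitem{DJ} A. G. Davoodi and S. A. Jafar, ``Generalized degrees of freedom of the symmetric $K$-user interference channel under finite precision CSIT,'' arXiv:1601.06463.
\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{Schmidt} W. M. Schmidt, ``Asymptotic formulae for point lattices of bounded determinant and subspaces of bounded height,'' \emph{Duke Math. J.}, vol. 35, 1968.
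\bibitem{MR} K. Matom\"aki and M. Radziwi{\l}{\l}, ``Multiplicative functions in short intervals,'' \emph{Ann. of Math.}, vol. 183, 2016.
\bibitem{Titch} E. C. Titchmarsh, \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press, 1986.
\end{thebibliography}

\end{document}
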